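# An accelerated two-point method for uniformly nonsingular symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems $g(x)=0$ whose Jacobian is symmetric, possibly indefinite, and has singular values in $[m,M]$ near the initial level set. Let $\kappa=M/m$. We give a deterministic method that uses only values of $g$, stores a fixed number of vectors and never backtracks. Its parameters require $m$, $M$ and a bound on the variation of the Jacobian.

If the Jacobian is $L$-Lipschitz and $\Lambda=L\|g(x_0)\|/m^2$, the method reduces the residual by a factor $\varepsilon$ in $O(\kappa\Lambda^{3/8}+\kappa\log(1/\varepsilon))$ evaluations, in any dimension. Accelerated Gauss-Newton methods give $\Lambda^{1/2}$ in place of $\Lambda^{3/8}$. If the Jacobian only has oscillation at most $\Gamma$, then $O(\kappa(1+\Gamma/m)\log(1/\varepsilon))$ evaluations suffice. This contains the known bound $O(\kappa^2\log(1/\varepsilon))$ as its worst case, and it is optimal in high dimension when $\Gamma/m$ is bounded. We do not prove that the exponent $3/8$ is optimal.

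**Key words.** symmetric nonlinear equations, derivative-free methods, evaluation complexity, acceleration, saddle points

**AMS subject classification.** 65H10, 90C26, 90C60

## 1 Introduction

We study the system

$$g(x)=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^n$ has a symmetric Jacobian $\nabla g$ and only values of $g$ are available. The stationarity conditions of minimization, saddle point and equality constrained problems have this form. We assume that the singular values of $\nabla g$ lie in $[m,M]$ near the initial level set, and we write $\kappa=M/m$. The eigenvalues may have both signs, and the positive and negative eigenspaces may move with $x$.

For this class Li and Fukushima [7] introduced the Gauss-Newton-based BFGS method. Krejić, Lužanin and Stojkovska [6] combined it with a multidimensional filter, so that fewer evaluations are lost in backtracking. Both analyses are asymptotic. They leave open how many evaluations are needed to reach

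$$\|g(x)\|\le\varepsilon\|g(x_0)\|,\qquad 0<\varepsilon\le 1/2. \tag{2}$$

For linear systems the answer is $O(\kappa\log(1/\varepsilon))$, attained by MINRES [12]. In high dimension no method does better [2]. For nonlinear systems, Grapiglia and Chorobura [3] bounded the cost of derivative-free line searches when the Jacobian is Lipschitz, with a logarithmic bound for strongly monotone mappings.

The closest result to ours is due to Su, Zhang and Zhao [13]. They build a smooth merit function from two signed Moreau envelopes and obtain (2) in $O(\kappa^2\log(1/\varepsilon))$ evaluations. No continuity modulus of the Jacobian is needed, but the condition number is squared even for nearly linear problems.

If $\nabla g$ is $L$-Lipschitz, one can instead use a method for general equations. The relevant quantity is then the Kantorovich number

$$\Lambda=L\|g(x_0)\|/m^2 .$$

For $\Lambda\ge1$, a regularized Gauss-Newton method needs $O(\Lambda)$ steps to reach the region of fast convergence [11]. With an accelerated inner solver, each step costs $O(1+\kappa/\sqrt\Lambda)$ Jacobian products up to logarithms, see [9]. Lower bounds and matching Gauss-Newton methods for general systems are studied in [14].

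We show that symmetry allows an improvement on both approaches. The table lists orders of magnitude, with the best earlier dimension-free bounds known to us.

| Hypothesis on $\nabla g$ | Earlier bound | This paper |
|---|---|---|
| oscillation at most $\Gamma$ | $\kappa^2\log(1/\varepsilon)$ | $\kappa(1+\Gamma/m)\log(1/\varepsilon)$ |
| $L$-Lipschitz | $\kappa\sqrt\Lambda+\Lambda+\kappa\log(1/\varepsilon)$, or $\kappa^2\log(1/\varepsilon)$ | $\kappa\min\{\Lambda^{3/8},(\kappa\Lambda)^{1/4}\}+\kappa\log(1/\varepsilon)$ |

For example, let $\Lambda=\kappa^2$. To halve the residual, both earlier approaches need $O(\kappa^2)$ evaluations and ours needs $O(\kappa^{7/4})$. Both rows follow from one theorem, which covers any modulus of continuity.

The method rests on one observation. The merit function $\|g\|^2$ is only as smooth as $g$, whereas $g$ has a potential $f$ with one more derivative. We therefore build a merit function from the difference $f(z+v)-f(z-v)$, where $v$ is long. Its gradient in $z$ is a secant of $g$, whose norm is bounded below in proportion to $\|v\|$. The extra derivative makes momentum effective, and the lower bound forces the momentum to build up.

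Pairs of points are also used in the dimer method [4], and our merit function is a relative of the one in [13]. There the proximal parameters are limited by $1/M$. Here the corresponding limit is set by the variation of the Jacobian. The argument that averages gradients along a momentum trajectory comes from nonconvex acceleration [1, 8], and the undamped restarted recursion follows [10].

Section 2 states the algorithm. Section 3 proves global convergence and bounds the cost of halving the residual. Section 4 derives the bounds in the table and discusses their limits.

## 2 Algorithm

The method of [7] approximates $\nabla g(x)g(x)$ by the short difference $\lambda^{-1}(g(x+\lambda g(x))-g(x))$. We use differences of controlled length that need not be close to a derivative. For a center $z$ and a half-length $v$, put

$$P(z,v)=\frac{g(z+v)+g(z-v)}2,\qquad \Delta(z,v)=\frac{g(z+v)-g(z-v)}2 .$$

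All norms are Euclidean or spectral.

The algorithm receives $m$, $M$ and a continuous nondecreasing function $\omega:(0,\infty)\to[m,2M]$. The value $\omega(t)$ bounds the variation of $\nabla g$ over distance $t$, see A4 below. It need not tend to zero with $t$.

The algorithm works in *stages*, each of which halves the residual. For a stage that starts with residual norm $G>0$, define two lengths $\ell$ and $D$ by

$$100\,\ell\,\omega(\ell)=G,\qquad 400\,D\,\omega(2D)=m\ell. \tag{3}$$

Each equation has a unique positive solution. Put

$$b=\omega(\ell),\qquad \delta=\omega(2D),\qquad \beta=100\,b, \tag{4}$$

$$K=\Big\lceil \frac{M}{\sqrt{b\delta}}\Big\rceil,\qquad \sigma=\frac{D}{2K},\qquad \eta=\frac1{64\,\delta K^2}. \tag{5}$$

**ALGORITHM TPM. Two-point method with momentum**

**Step 0.** Choose $x_0\in\mathbb R^n$ and let $k:=0$.

**Step 1.** If $g(x_k)=0$, stop. Otherwise put $G=\|g(x_k)\|$, compute the parameters (3)–(5), and let $z:=x_k$, $v:=0$.

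**Step 2.** If $\|g(z)\|\le G/2$, put $x_{k+1}=z$, let $k:=k+1$ and go to Step 1.

**Step 3.** While $\|P(z,v)-4\beta v\|>\delta D$, let $v:=P(z,v)/(4\beta)$.

**Step 4.** Put $d_0=s_0=0$. For $j=0,\dots,K-1$ do the following.

- (a) Compute
$$e_j=\frac{P(z+d_j,v)-P(z,v)}{\beta},\qquad s_{j+1}=s_j-\eta\,\Delta(z+d_j,v+e_j).$$
- (b) If $\|s_{j+1}\|>\sigma$, put $t=\min\{1/2,\,2\sigma/\|s_{j+1}\|\}$ and $d=d_j+ts_{j+1}$, and go to Step 5.
- (c) If $\|e_j\|>D$, put $d=d_j/2$ and go to Step 5.
- (d) Put $d_{j+1}=d_j+s_{j+1}$.

If the loop ends without a jump to Step 5, stop with failure.

**Step 5.** Let $z:=z+d$ and go to Step 2.

We call one pass through Steps 2–5 a *cycle*. Step 3 adjusts the two points to the current residual. Step 4 runs an undamped momentum iteration until the speed $\|s_{j+1}\|$ or the change $\|e_j\|$ is large enough to guarantee progress. The merit function is never evaluated.

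## 3 Convergence result

Let $G_0=\|g(x_0)\|>0$ and $\Omega=\{x:\|g(x)\|\le 2G_0\}$. Let $\Omega_1$ be an open set that contains the open ball of radius $G_0/m$ around every point of $\Omega$.

**Assumptions.**

**A1** $g$ is continuously differentiable on $\Omega_1$.

**A2** $\nabla g(x)$ is symmetric and $\|\nabla g(x)\|\le M$ for $x\in\Omega_1$.

**A3** $\|\nabla g(x)p\|\ge m\|p\|$ for $x\in\Omega_1$ and $p\in\mathbb R^n$.

**A4** $\|\nabla g(x)-\nabla g(y)\|\le\omega(t)$ whenever $x,y\in\Omega_1$ and $\|x-y\|\le t$.

A1–A3 are the assumptions of [6, 7], with a specified margin around the level set. A4 is no restriction, since it holds with $\omega\equiv2M$.

Fix a stage with $0<G\le G_0$. From (3) and $m\le\omega\le 2M$ we obtain

$$\beta\ell=G,\qquad \ell\le\frac{G}{100m},\qquad D\le\frac{\ell}{400},\qquad m\le\delta\le b\le2M. \tag{6}$$

From (5) and (6),

$$\frac{M\sigma}{\beta}\le\frac D{200},\qquad \frac{\sigma^2}{\eta}=16\,\delta D^2,\qquad \eta\Big(M+\frac{M^2}\beta\Big)\le1. \tag{7}$$

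For the last inequality, note that $\eta\le b/(64M^2)$.

The first lemma is the only place where A3 is used. It relies on the local form of Hadamard's theorem, see [5]. Suppose that $g$ is continuously differentiable on the open ball $B(x,R)$ and $\|\nabla g^{-1}\|\le1/m$ there. Then there is a continuously differentiable map $h:B(g(x),mR)\to B(x,R)$ with $h(g(x))=x$ and $g\circ h=\mathrm{id}$.

**Lemma 3.1** *Let A1–A4 hold. If $z$ is within distance $\ell$ of $\Omega$ and $\|v\|\le\ell$, then $\|\Delta(z,v)\|\ge m\|v\|$.*

**Proof.** Put $x=z-v$ and $y=z+v$, and suppose that $\|g(y)-g(x)\|<m\|y-x\|$.

On the segment $x_t=x+t(y-x)$, $0\le t\le1$, the Jacobian differs from $\nabla g(z)$ by at most $b$. Hence $\|\nabla g(z)(y-x)\|\le 2m\ell+2b\ell$, and

$$\|g(x_t)-g(x)\|\le 2m\ell+4b\ell\le 6b\ell<G/2 .$$

By (6), the ball $B(x,R)$ with $R=G/(2m)$ lies in $\Omega_1$. So the map $h$ above exists, and $h(g(x_t))$ is defined for all $t\in[0,1]$.

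The set of $t$ with $h(g(x_t))=x_t$ contains $0$ and is closed. It is also open, because $g$ is locally injective. Therefore $h(g(y))=y$. Since $h$ is $1/m$-Lipschitz on its convex domain, $\|y-x\|\le\|g(y)-g(x)\|/m$, a contradiction. □

We now define the merit function of the stage. For $z$ within distance $\ell$ of $\Omega$ and $\|v\|\le\ell$, put

$$W(z,v)=\frac12\int_{-1}^1 g(z+tv)^Tv\,dt-2\beta\|v\|^2,\qquad \Psi(z)=\max_{\|v\|\le\ell}W(z,v).$$

By A2, $g$ has a potential $f$ on every ball contained in $\Omega_1$. The integral term equals $(f(z+v)-f(z-v))/2$. Consequently

$$\nabla_zW(z,v)=\Delta(z,v),\qquad \nabla_vW(z,v)=P(z,v)-4\beta v. \tag{8}$$

The derivative of $P$ with respect to $v$ is $(\nabla g(z+v)-\nabla g(z-v))/2$. Comparing both terms with $\nabla g(z)$ shows that its norm is at most $b$. Thus

$$\|P(z,v)-P(z,v')\|\le b\|v-v'\|\quad\text{for }\|v\|,\|v'\|\le\ell,\qquad P(z,0)=g(z). \tag{9}$$

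The constant in (9) is $b$ rather than $M$, and this is what permits a long $v$.

**Lemma 3.2** *Let A1, A2 and A4 hold, and let $z$ be within distance $\ell$ of $\Omega$.*

*(i) For every $\|v\|\le\ell$ we have $\Psi(z)\le W(z,v)+\|P(z,v)-4\beta v\|^2/(6\beta)$. In particular, $0\le\Psi(z)\le\|g(z)\|^2/(6\beta)$.*

*(ii) If $\Psi(z)\le G^2/(6\beta)$, then $\|g(z)\|\le4G/3$, and so $z\in\Omega$.*

**Proof.** By (8) and (9), the Hessian of $W(z,\cdot)$ lies between $-5\beta I$ and $-3\beta I$ on the ball $\|v\|\le\ell$. Strong concavity gives the first inequality of (i). Taking $v=0$, where $W=0$, gives the second.

For (ii), we have $W(z,v)\ge g(z)^Tv-\frac52\beta\|v\|^2$. Suppose that $\|g(z)\|>4G/3$, and take $v$ of length $4\ell/15$ in the direction of $g(z)$. Then

$$W(z,v)>\Big(\frac{16}{45}-\frac8{45}\Big)\frac{G^2}\beta>\frac{G^2}{6\beta}. \qquad\square$$

The next three lemmas analyze Step 4. They concern a pair $(z,v)$ such that

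$$\frac G2<\|g(z)\|\le\frac{4G}3,\qquad \|v\|\le\frac\ell2,\qquad \|P(z,v)-4\beta v\|\le\delta D. \tag{10}$$

All points that occur in their proofs lie within distance $2\ell$ of $z$, and hence in $\Omega_1$. Put $\Delta_0=\Delta(z,v)$ and

$$A=\frac{\nabla g(z+v)+\nabla g(z-v)}2,\qquad B=\frac{\nabla g(z+v)-\nabla g(z-v)}2 .$$

These matrices are symmetric, with $\|A\|\le M$ and $\|B\|\le\min\{b,M\}$.

By A4, the error of linearizing $g$ at $z\pm v$ is $\delta$-Lipschitz within distance $2D$. Therefore, for $\|d\|+\|e\|\le2D$,

$$P(z+d,v)=P(z,v)+Ad+\rho(d), \tag{11}$$

$$\Delta(z+d,v+e)=\Delta_0+Bd+Ae+\tau(d,e). \tag{12}$$

Here $\rho$ is $\delta$-Lipschitz, $\rho(0)=0$, and $\|\tau(d,e)\|\le\delta(\|d\|+\|e\|)$.

Define the quadratic model

$$q(d)=\Delta_0^Td+\tfrac12d^TQd,\qquad Q=B+A^2/\beta .$$

It need not be convex. By (7), $\eta\|Q\|\le1$.

**Lemma 3.3** *Let A1, A2, A4 and (10) hold. If $\|d\|\le D$, then*

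$$\Psi(z+d)\le\Psi(z)+q(d)+\delta D^2 .$$

**Proof.** Integrating (12) with $e=0$ and using (8) gives

$$W(z+d,v)\le W(z,v)+\Delta_0^Td+\tfrac12d^TBd+\tfrac12\delta D^2 .$$

By (10) and (11), $\|P(z+d,v)-4\beta v\|\le\|Ad\|+2\delta D$. Hence

$$\frac{\|P(z+d,v)-4\beta v\|^2}{6\beta}\le\frac{\|Ad\|^2}{3\beta}+\frac{4\delta^2D^2}{3\beta}\le\frac{\|Ad\|^2}{2\beta}+\frac12\delta D^2 .$$

Add the two estimates, apply Lemma 3.2(i) at $z+d$, and use $W(z,v)\le\Psi(z)$. □

Let $j\le K-1$ be an index for which Step 4(a) is executed. No earlier index caused an exit, so

$$\|s_i\|\le\sigma\ \ (i\le j),\qquad \|d_j\|\le\sum_{i\le j}\|s_i\|\le j\sigma\le D/2. \tag{13}$$

We have $e_0=0$. For $j\ge1$ we have $\|e_{j-1}\|\le D$ and $\|e_j-e_{j-1}\|\le M\sigma/\beta$. So (7) gives $\|e_j\|\le1.005D$, and (11) and (12) apply. Write

$$\Delta_j=\Delta(z+d_j,v+e_j),\qquad \rho_j=\rho(d_j),\qquad \tau_j=\tau(d_j,e_j),\qquad u_j=Ad_j/\beta .$$

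Then $e_j=u_j+\rho_j/\beta$, and

$$\|\rho_j\|\le\tfrac12\delta D,\qquad \|\tau_j\|\le1.505\,\delta D,\qquad \|u_j-e_j\|\le\frac D{200},\qquad \|u_j\|\le1.01D. \tag{14}$$

Substituting $e_j$ into (12) gives

$$\Delta_j=\nabla q(d_j)+A\rho_j/\beta+\tau_j. \tag{15}$$

**Lemma 3.4** *Let A1–A4 and (10) hold. Then Step 4 does not end in failure.*

**Proof.** Suppose that it does. Then $\|s_K\|\le\sigma$, and $\|e_j\|\le D$ for all $j<K$. Since $s_K=-\eta\sum_{j<K}\Delta_j$,

$$\Big\|\frac1K\sum_{j<K}\Delta_j\Big\|\le\frac\sigma{\eta K}=32\,\delta D .$$

Let $\bar d$ and $\bar e$ be the averages of $d_j$ and $e_j$ over $j<K$. In (12), the remainder has norm at most $1.5\,\delta D$ at every $(d_j,e_j)$ and at $(\bar d,\bar e)$. The other terms are affine, so

$$\|\Delta(z+\bar d,v+\bar e)\|\le35\,\delta D. \tag{16}$$

On the other hand, (9) and (10) give $5\beta\|v\|\ge G/2-\delta D$, and so $\|v\|\ge\ell/10-D$. Also $\|v+\bar e\|\le\ell$. Lemma 3.1, (3) and $m\le\delta$ now yield

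$$\|\Delta(z+\bar d,v+\bar e)\|\ge m\Big(\frac\ell{10}-2D\Big)\ge38\,\delta D .$$

This contradicts (16). □

**Lemma 3.5** *Let A1, A2, A4 and (10) hold. If Step 4 produces a vector $d$, then $\|d\|\le D$ and $q(d)\le-2\delta D^2$.*

**Proof.** We first show that every executed index $j$ satisfies

$$\Big|q(d_j)+\frac{s_j^Ts_{j+1}}{2\eta}\Big|\le2\delta D^2. \tag{17}$$

Since $q$ is quadratic,

$$q(d_i)-q(d_{i-1})=\tfrac12\big(\nabla q(d_i)+\nabla q(d_{i-1})\big)^Ts_i .$$

Moreover, $\Delta_i+\Delta_{i-1}=-(s_{i+1}-s_{i-1})/\eta$ and $As_i/\beta=u_i-u_{i-1}$. Insert (15), use the symmetry of $A$, and sum over $i=1,\dots,j$. As $s_0=0$, this gives

$$q(d_j)+\frac{s_j^Ts_{j+1}}{2\eta}=-\frac12\sum_{i=1}^j(\rho_i+\rho_{i-1})^T(u_i-u_{i-1})-\frac12\sum_{i=1}^j(\tau_i+\tau_{i-1})^Ts_i .$$

By (13) and (14), the last term is at most $0.76\,\delta D^2$ in absolute value.

A termwise bound on the first sum would grow with $K$, so we sum by parts:

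$$\frac12\sum_{i=1}^j(\rho_i+\rho_{i-1})^T(u_i-u_{i-1})=\rho_j^Tu_j-\frac12\sum_{i=1}^j(\rho_i-\rho_{i-1})^T(u_i+u_{i-1}).$$

We have $\|\rho_i-\rho_{i-1}\|\le\delta\|s_i\|$. So by (13) and (14), each of the two terms on the right is at most $0.505\,\delta D^2$ in absolute value. This proves (17).

Now let $j$ be the index at which the loop is left. We consider the two exits.

(i) *Exit through (b).* Write $s=s_{j+1}$. Then $t\|s\|\le2\sigma\le D$ and $\|d\|\le(K+1)\sigma\le D$.

If $j=0$, then $s_j=0$. If $j\ge1$, then $\eta\|\Delta_{j-1}\|=\|s_j-s_{j-1}\|\le2\sigma$, and (7) gives

$$\eta\|\Delta_j-\Delta_{j-1}\|\le\eta M\big(\|s_j\|+\|e_j-e_{j-1}\|\big)\le\eta\Big(M+\frac{M^2}\beta\Big)\sigma\le\sigma .$$

Hence $\|s\|\le4\sigma$ and $t=1/2$. In both cases $(t-\frac12)s_j^Ts=0$.

By (15), $\nabla q(d_j)=(s_j-s)/\eta-A\rho_j/\beta-\tau_j$. By (7) and (14),

$$\big|(A\rho_j/\beta+\tau_j)^T(ts)\big|\le\|\rho_j\|\frac{2M\sigma}\beta+\|\tau_j\|D\le2\delta D^2 .$$

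Expanding $q$ at $d_j$ and using (17), we obtain

$$q(d)\le\frac{(t-\frac12)s_j^Ts-t\|s\|^2}{\eta}+\frac{t^2}2\|Q\|\|s\|^2+4\delta D^2\le-\frac{3t\|s\|^2}{4\eta}+4\delta D^2 .$$

The second inequality uses $t\le1/2$ and $\eta\|Q\|\le1$. Since $\|s\|>\sigma$, we have $t\|s\|^2\ge\sigma^2/2$. So (7) gives $q(d)\le-6\delta D^2+4\delta D^2$.

(ii) *Exit through (c).* Here $\|d\|\le D/4$, and both $\|s_j\|$ and $\|s_{j+1}\|$ are at most $\sigma$. By (17) and (7), $q(d_j)\le10\,\delta D^2$.

Since $\|e_j\|>D$, (14) gives $\|u_j\|\ge0.995D$. Therefore

$$d_j^TQd_j=\beta\|u_j\|^2+d_j^TBd_j\ge99\,bD^2-\tfrac14bD^2\ge98\,\delta D^2 .$$

It follows that

$$q(d_j/2)=\tfrac12q(d_j)-\tfrac18d_j^TQd_j\le5\delta D^2-12\delta D^2 . \qquad\square$$

To state the main result, define the *nonlinearity factor*

$$\theta(G)=\frac{\sqrt{\omega(\ell)\,\omega(2D)}}{m},$$

where $\ell$ and $D$ are given by (3). Both lengths increase with $G$, so $\theta$ is nondecreasing. It satisfies $1\le\theta\le2\kappa$.

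**Theorem 3.6** *Let A1–A4 hold. Then Algorithm TPM never fails, and $\|g(x_k)\|\le2^{-k}G_0$. The sequence $\{x_k\}$ ends at, or converges to, a solution of (1).*

*A stage that starts with residual norm $G$ uses at most $C\kappa\,\theta(G)$ evaluations of $g$, where $C$ is an absolute constant. Consequently, a point satisfying (2) is found after at most*

$$N(\varepsilon)=C\kappa\sum_{k=0}^{\lceil\log_2(1/\varepsilon)\rceil-1}\theta(2^{-k}G_0) \tag{18}$$

*evaluations.*

**Proof.** Consider a stage with $G\le G_0$. We show by induction that at every visit to Step 2,

$$\Psi(z)\le\frac{G^2}{6\beta},\qquad \|g(z)\|\le\frac{4G}3,\qquad \|v\|\le\frac\ell2 .$$

This holds initially by Lemma 3.2(i). Suppose that it holds and that the stage does not end at this visit.

By (9), an update in Step 3 produces a vector of norm at most $(4G/3+b\ell)/(4\beta)<\ell/2$. If $v^+$ denotes this vector, then

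$$\|P(z,v^+)-4\beta v^+\|=\|P(z,v^+)-P(z,v)\|\le b\|v^+-v\|=\frac1{400}\|P(z,v)-4\beta v\|. \tag{19}$$

So Step 3 terminates, and (10) then holds. Lemmas 3.3–3.5 show that Step 4 returns a vector $d$ with $\|d\|\le D$ and

$$\Psi(z+d)\le\Psi(z)-\delta D^2 .$$

Lemma 3.2(ii) completes the induction.

Since $\Psi\ge0$, the number of cycles in the stage is at most

$$\frac{G^2}{6\beta\delta D^2}=\frac{\beta\ell^2}{6\delta D^2}\le3\cdot10^6\,\frac{b\delta}{m^2}. \tag{20}$$

We next count evaluations. In the first cycle, Step 3 starts with

$$\|P(z,0)\|=G=40000\,(b/m)\,\delta D .$$

By (19), it makes $O(1+\log\kappa)$ updates.

In every later cycle, $z$ has moved by at most $D$. Also $K^2\ge M^2/(b\delta)\ge M/(2\delta)$. So Step 3 starts with

$$\|P(z,v)-4\beta v\|\le\delta D+MD\le3K^2\delta D ,$$

and (19) shows that $K$ updates suffice.

Step 4 uses at most $4K$ evaluations. Apart from the first execution of Step 3, a cycle therefore costs at most $9K\le27M/\sqrt{b\delta}$ evaluations. Multiplying by (20) gives $O(M\sqrt{b\delta}/m^2)=O(\kappa\,\theta(G))$. This absorbs the term $O(1+\log\kappa)$, because $\theta\ge1$.

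Each stage at least halves the residual and $\theta$ is nondecreasing, so (18) follows.

Finally, (6) and (20) give $\|x_{k+1}-x_k\|\le300\,\kappa^2\|g(x_k)\|/m$. An infinite sequence $\{x_k\}$ therefore converges. Its limit lies in $\Omega_1$, because every $x_k$ lies in $\Omega$. By continuity, the limit solves (1). □

## 4 Complexity results

We now evaluate (18) for the usual classes of Jacobians.

**Corollary 4.1** *Let A1–A3 hold, and let $\|\nabla g(x)-\nabla g(y)\|\le\Gamma$ for all $x,y\in\Omega_1$. With $\omega\equiv\min\{2M,\max\{m,\Gamma\}\}$, Algorithm TPM attains (2) in*

$$O\big(\kappa\,(1+\Gamma/m)\log(1/\varepsilon)\big)$$

*evaluations.*

**Proof.** Here $\theta\le1+\Gamma/m$. □

The choice $\Gamma=2M$ is always possible and gives the rate $\kappa^2$ of [13].

The gain is largest for semilinear systems $g(x)=Hx+\nabla\phi(x)$ that satisfy A3. Here $H$ is a large symmetric matrix, possibly with many eigenvalues of each sign, and $\|\nabla^2\phi\|\le\Gamma/2$. The cost then grows only linearly with $\|H\|$. The method needs no separate access to $H$, and $\Gamma$ need not be small compared with $m$.

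**Corollary 4.2** *Let A1–A3 hold, and let $\|\nabla g(x)-\nabla g(y)\|\le L\|x-y\|^\nu$ on $\Omega_1$, where $0<\nu\le1$. Put*

$$\Lambda=\Big(\frac Lm\Big)^{1/\nu}\frac{G_0}{m},\qquad a=\frac12\Big(1-\frac1{(1+\nu)^2}\Big).$$

*With $\omega(t)=\min\{2M,\max\{m,Lt^\nu\}\}$, Algorithm TPM attains (2) in*

$$O\big(\kappa\Lambda^a/\nu+\kappa\log(1/\varepsilon)\big)$$

*evaluations. For $\nu=1$ the number of evaluations is*

$$O\Big(\kappa\min\big\{\Lambda^{3/8},(\kappa\Lambda)^{1/4}\big\}+\kappa\log(1/\varepsilon)\Big).$$

**Proof.** For a stage with residual norm $G$, put

$$X=b/m,\qquad Y=\delta/m,\qquad \lambda=\max\{1,\Lambda G/G_0\}.$$

By (3), $\ell\le G/b$ and $2D\le mG/(b\delta)$.

If $X>1$, then $b\le L(G/b)^\nu$. Hence in all cases $X\le\lambda^{\nu/(1+\nu)}$.

If $Y>1$, then $\delta\le L(mG/(b\delta))^\nu$, which gives $X^\nu Y^{1+\nu}\le\lambda^\nu$. If $Y=1$, the same inequality follows from $X\le\lambda$. Therefore

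$$\theta(G)^2=XY=\big(X^\nu Y^{1+\nu}\big)^{\frac1{1+\nu}}X^{\frac1{1+\nu}}\le\lambda^{\frac\nu{1+\nu}}X^{\frac1{1+\nu}}\le\lambda^{2a}. \tag{21}$$

So $\theta(2^{-k}G_0)\le1+(2^{-k}\Lambda)^a$. Summing in (18) and using $a\ge3\nu/8$ proves the first bound.

Now let $\nu=1$, so that $a=3/8$. If $\lambda=1$, then $\theta=1$. Otherwise, insert $X\le2\kappa$ in the first inequality of (21). In both cases

$$\theta(2^{-k}G_0)\le1+(2\kappa\,2^{-k}\Lambda)^{1/4}.$$

Summing again proves the second bound. □

**What is optimal.** Linear symmetric systems satisfy A4 with $\omega\equiv m$, so they belong to every class above. For them, even randomized methods need $\Omega(\kappa\log(1/\varepsilon))$ evaluations when the dimension is large enough [2, Theorem 2.8]. Hence the term $\kappa\log(1/\varepsilon)$ cannot be improved. Corollary 4.1 is optimal up to a constant for bounded $\Gamma/m$, and so is Corollary 4.2 for bounded $\Lambda$ and fixed $\nu$.

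Symmetry cannot be dropped. For nonsymmetric linear systems with $\kappa=1$, a method that uses only values of $g$ needs a number of evaluations proportional to $n$ to halve the residual [2, Theorem 1.2].

**Combination with quasi-Newton steps.** Before each stage one may spend $O(\kappa)$ evaluations on any other method, such as the Gauss-Newton-based BFGS method with filter [6]. Its output replaces $x_k$ if it has a smaller residual. Since $\theta$ is nondecreasing, (18) remains valid with a larger constant.

**What is not proved.** We do not know whether the exponent $3/8$, or the linear dependence on $\Gamma/m$, is optimal. If the Jacobian varies by an amount of order $M$ over distance $D$, our bound is no better than $O(\kappa^2\log(1/\varepsilon))$. The optimal dependence on $\kappa$ under A1–A3 alone is therefore not settled here. The analysis assumes exact evaluations and known $m$, $M$ and $\omega$. The constant $C$ given by the proof is of order $10^8$, and we report no numerical experiments.

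## References

[1] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, *"Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions,* Proc. ICML, PMLR 70 (2017), pp.654-663

[2] M. Dereziński, E. N. Epperly, R. A. Meyer, *The matrix-vector complexity of Ax = b,* arXiv:2602.04842 (2026)

[3] G. N. Grapiglia, F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations,* Comput. Appl. Math., Vol. 40 (2021)

[4] G. Henkelman, H. Jónsson, *A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives,* J. Chem. Phys., Vol. 111 (1999), pp.7010-7022

[5] F. John, *On quasi-isometric mappings, I,* Comm. Pure Appl. Math., Vol. 21 (1968), pp.77-110

[6] N. Krejić, Z. Lužanin, I. Stojkovska, *Gauss-Newton-based BFGS method with filter for unconstrained minimization,* manuscript of June 9, 2008

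[7] D. Li, M. Fukushima, *A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations,* SIAM J. Numer. Anal., Vol. 37, No. 1 (1999), pp.152-172

[8] H. Li, Z. Lin, *Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity,* J. Mach. Learn. Res., Vol. 24 (2023)

[9] N. Marumo, T. Okuno, A. Takeda, *Accelerated-gradient-based generalized Levenberg-Marquardt method with oracle complexity bound and local quadratic convergence,* Math. Program. (2024)

[10] N. Marumo, A. Takeda, *Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians,* Math. Program. (2024)

[11] Yu. Nesterov, *Modified Gauss-Newton scheme with worst case guarantees for global performance,* Optim. Methods Softw., Vol. 22 (2007), pp.469-483

[12] C. C. Paige, M. A. Saunders, *Solution of sparse indefinite systems of linear equations,* SIAM J. Numer. Anal., Vol. 12 (1975), pp.617-629

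[13] H. Su, L. Zhang, J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information,* arXiv:2609.06946 (2026)

[14] N. Yudin, A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems,* arXiv:2612.00355 (2026)
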